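\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{vol}

\title{Sharp oracle complexity of convex minimization\\
on the simplex and on $\ell^p$-balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a Lipschitz convex function can be minimized on the
simplex or on the $\ell^1$-ball of $\R^d$ with $T\le d$ calls to a first-order
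oracle. The classical bounds of Nemirovski and Yudin are $\sqrt{1/T}$ from below
and $\sqrt{(\ln d)/T}$ from above. We show that the minimax error of
deterministic methods is of order $\min\{1,\sqrt{\ln(ed/T)/T}\}$. In particular,
accuracy $1/\sqrt d$ takes $O(d)$ calls, whereas the guarantees of both mirror
descent and cutting-plane methods are of order $d\ln d$. The optimal method
averages regularized minimizers with exponential weights over a family of
regularizers. We then determine the minimax error on all $\ell^p$-balls with
$1\le p\le2$, for all H\"older exponents of the gradient and all $d$ and $T$, up
to absolute constants. The lower bounds for smooth functions come from an online
smoothing argument that is valid in every norm. As consequences, we reduce the
number of weak-learner calls needed for margin maximization in boosting, and we
prove that the Frank--Wolfe rate on the cube is optimal, with no logarithmic gap.
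\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This paper is about black-box convex minimization in the $\ell^1$ geometry and
in its $\ell^p$ neighbours. Boosting, the computation of equilibria from best
responses, and learning under an $\ell^1$ constraint are all problems of this
kind. The standard tool for them is mirror descent, or multiplicative weights,
whose guarantee contains the logarithm of the dimension. That logarithm cannot be
removed from the regret of online linear optimization, however long the horizon.
An optimization method, however, only has to produce one good point. We determine
exactly how much of the logarithm such a method has to pay, whether the dimension
is large or small compared with the number of oracle calls.

\subsection{Setting}

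Let $\norm{\cdot}$ be a norm on $\R^d$ with dual norm $\norm{\cdot}_*$, and let
$K\subset\R^d$ be nonempty, convex and compact. We write $\cF_0$ for the class of
convex $1$-Lipschitz functions $f:\R^d\to\R$. For $0<\nu\le1$, we write $\cF_\nu$
for the class of convex differentiable functions such that
\[
\norm{\nabla f(x)-\nabla f(y)}_*\le\norm{x-y}^\nu\qquad\text{for all }x,y\in\R^d .
\]
A call to the oracle at $x$ returns $f(x)$ and a subgradient of $f$ at $x$. A
\emph{method} makes $T$ calls, each at a point determined by the previous
answers, and then outputs a point $\hat x\in K$. Methods are deterministic unless
we say otherwise. With $f^*=\min_Kf$, the minimax error is
\[
\cE_\nu(T)=\inf_{\text{methods}}\ \sup_{f\in\cF_\nu}\ \bigl\{f(\hat x)-f^*\bigr\},
\]
where for $\nu=0$ the supremum also ranges over the oracle's selection of
subgradients. Our lower bounds allow calls anywhere in $\R^d$, and our methods
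only make calls in $K$.

We are mainly interested in the norm $\norm{\cdot}_p$ with $1\le p\le2$ and in
its unit ball $B_p$. The conjugate exponent of $p$ is denoted by $q\in[2,\infty]$.
Other radii and other Lipschitz or H\"older constants reduce to these by
rescaling. The letters $c$ and $C$ stand for positive absolute constants that may
change from line to line. They never depend on $d$, $T$, $p$ or $\nu$.

\subsection{Contributions and related works}

We first recall the known bounds for $B_p$ and $T\le d$. For Lipschitz functions,
Nemirovski and Yudin \cite{NY} proved that the error lies between $c/\sqrt T$ and
$C\sqrt{\min\{q,\ln(ed)\}/T}$. The same logarithmic gap at $p=1$ remains in the
information-theoretic treatment of \cite{BGP}. For $\nu>0$, accelerated methods
\cite{NN} and the lower bound of Guzm\'an and Nemirovski \cite{GN} give
\begin{equation}\label{eq:known}
\frac{c}{\ln^\nu(T+1)\;T^{(1+3\nu)/2}}\ \le\ \cE_\nu(T)\ \le\
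\frac{C\min\{q,\ln(ed)\}^{(1+\nu)/2}}{T^{(1+3\nu)/2}}
\qquad(T\le cd).
\end{equation}
Lower bounds for randomized and parallel methods, again up to logarithms, are
given in \cite{DG}.

The main result (Section~\ref{sec:rates}) closes these gaps. For all $1\le p\le2$,
$0\le\nu\le1$ and $T\le d$, the minimax error is of order
\[
\frac{\min\{T,\,q,\,\ln(ed/T)\}^{(1+\nu)/2}}{T^{(1+3\nu)/2}} ,
\]
and after $T=d$ it decreases from this value geometrically in $T/d$. Thus neither
side of the classical bounds is tight in general.

The factor $\ln(ed/T)$ is familiar from Spencer's theorem \cite{Spencer}.
Discrepancy methods show that there \emph{exist} convex combinations of $T$ points
with the corresponding accuracy \cite{GLM,RR}. They start from a longer
combination and sparsify it, so they do not save oracle calls. In online
regression with the square loss, a similar refinement of $\ln d$ was obtained in
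\cite{GY}. It relies on the curvature of the loss and on clipped predictions, and
neither is available here.

The upper bound comes from a new method (Section~\ref{sec:algo}). We split the
coordinates into about $T$ blocks. If the norm of the minimizer on each block were
known, a suitably weighted regularizer would pay only for the logarithm of the
block size. We therefore put exponential weights on all possible vectors of block
norms and query the average of the corresponding regularized minimizers. These
minimizers depend nonlinearly on the block norms. The main point is that they
nevertheless satisfy an inequality of Gr\"unbaum type (Lemma~\ref{lem:grunbaum}).
The method combines regularized projection onto past cuts \cite{LNN,WLR} with the
center of gravity method \cite{Levin,Newman,Grunbaum}. The weighted regularizers
are based on a standard variational formula for $\ell^p$-norms (see, e.g.,
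\cite{MP}). Exponential weighting over an unknown radius and the replacement of a
convex function by a Lipschitz minorant are both used, for regression, in
\cite{GY}.

Smooth functions are treated by two reductions that hold in every norm
(Section~\ref{sec:smooth}). The first follows the accelerated level method of Lan
\cite{Lan}. The second, which is new to our knowledge, shows that
$\cE_\nu(T)\ge\cE_0(T)^{1+\nu}/(32T^\nu)$ for every $K$. The idea of smoothing a
hard nonsmooth instance without changing what the oracle reveals is that of
\cite{GN}. Their smoothing uses a kernel adapted to the norm, and this kernel is
the source of the logarithm on the left of \eqref{eq:known}. Ours uses no kernel.
It only uses the order in which the affine pieces are revealed.

Section~\ref{sec:discussion} discusses randomization and computation. The proof of
the lower bound and the standard facts that we use are in the appendix.

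%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal rates}\label{sec:rates}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Here we state matching upper and lower bounds. For integers $1\le k\le d$, set
\[
\Lambda_k=\min\{k,\ q,\ \ln(ed/k)\}\ge1,\qquad \rho_k=\sqrt{\Lambda_k/k}.
\]
Note that $\rho_1=1$ and $\rho_d=d^{-1/2}$. If $k\le k'\le d$, then
$\ln(ed/k)\le(k'/k)\ln(ed/k')$, and therefore
\begin{equation}\label{eq:doubling}
\rho_k\le(k'/k)\,\rho_{k'} .
\end{equation}
For $k>d$ we set $\rho_k=e^{1-k/d}\rho_d$.

\subsection{Upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d,T\ge1$, $1\le p\le2$ and $0\le\nu\le1$. For the norm $\norm{\cdot}_p$ and
every nonempty closed convex set $K\subset B_p$,
\[
\cE_\nu(T)\le
\begin{cases}
C\,\Lambda_T^{(1+\nu)/2}\;T^{-(1+3\nu)/2}&\text{if }T\le d,\\[2pt]
C\,d^{-(1+3\nu)/2}\,e^{-cT/d}&\text{if }T>d.
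\end{cases}
\]
\end{theorem}

The proof is given in Section~\ref{sec:algo} for $\nu=0$ and in
Section~\ref{sec:accel} for $\nu>0$. The gain over the classical guarantees is
largest when $p=1$ and $T$ is proportional to $d$. It is then a factor
$\sqrt{\ln d}$ in the error for Lipschitz functions, and a factor $\ln d$ for
functions with a Lipschitz gradient.

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,T\ge1$, $1\le p\le2$ and $0\le\nu\le1$. For the norm $\norm{\cdot}_p$ and
$K=B_p$,
\[
\cE_\nu(T)\ge
\begin{cases}
c\,\Lambda_T^{(1+\nu)/2}\;T^{-(1+3\nu)/2}&\text{if }T\le d,\\[2pt]
c\,d^{-(1+3\nu)/2}\,e^{-CT/d}&\text{if }T>d.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. For $\nu=0$ it assembles known
ingredients: a resisting oracle on the cube \cite{NY}, the link between
shattering and oracle complexity \cite{SS}, and the geometry of random polytopes
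\cite{LPRT,GKKMR}. The case $\nu>0$ then follows from Theorem~\ref{thm:smoothing}
below.

The map $(u,v)\mapsto u-v$ sends the simplex of $\R^{2d}$ onto $B_1\subset\R^d$
and does not increase $\ell^1$-norms. Composing with it transfers the lower bound
to the simplex, so the simplex has the same rates as $B_1$.

Solving for $T$ in the two theorems gives the number of calls needed for a
prescribed accuracy. We record the basic case, which depends on $\eps$ through
the single quantity $d\eps^2$.

\begin{corollary}[Number of calls on the $\ell^1$-ball]
Let $0<\eps\le c$ and $\kappa=d\eps^2$. Up to absolute constant factors, the
number of calls needed to minimize a convex $1$-Lipschitz function on $B_1$ to
accuracy $\eps$ is
\[
d\,\frac{\ln(e\kappa)}{\kappa}=\frac{\ln(ed\eps^2)}{\eps^2}
\quad\text{if }\kappa\ge1,
\qquad\qquad
d\,\ln\frac e\kappa\quad\text{if }\kappa\le1 .
\]
\end{corollary}

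The corresponding guarantees of mirror descent and of the center of gravity
method are $(\ln d)/\eps^2$ and $d\ln(1/\eps)$. At the transition $\kappa=1$, both
exceed the true complexity by a factor $\ln d$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Adaptation to unknown block norms via exponential weights}\label{sec:algo}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All our upper bounds go through the following \emph{cutting game of depth $r>0$}
on $K$. Initially $P_1=K$. In round $t$ the player proposes $x_t\in K$, the
opponent answers with a vector $g_t$ such that $\norm{g_t}_*\le1$, and
\[
P_{t+1}=P_t\cap\{x:\ g_t\cdot(x-x_t)\le-r\}.
\]
The player wins as soon as $P_{t+1}$ is empty.

A strategy that wins within $N$ rounds against every opponent yields
\begin{equation}\label{eq:game-to-error}
\cE_0(N)\le r .
\end{equation}
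To see this, let $g_t$ be the subgradient returned at $x_t$, and output the best
query. A minimizer $x^*$ is removed in some round $t$, and in that round
$f(x_t)-f^*\le g_t\cdot(x_t-x^*)<r$.

We first give a strategy for a general family of regularizers, and then choose
the family.

\subsection{A strategy for general families of regularizers}

Let $V$ be a nonempty bounded open convex subset of a Euclidean space. We call
$R:K\times V\to[0,\infty)$ a \emph{family of regularizers} if it is continuous and
jointly convex, and if $R(\cdot,v)$ is $1$-strongly convex with respect to
$\norm{\cdot}$ for each $v\in V$.

Fix $\eta>0$. For a nonempty closed convex set $P\subset K$, define
\begin{equation}\label{eq:defs}
x_P(v)=\argmin_{x\in P}R(x,v),\qquad
\Psi_P(v)=\min_{x\in P}R(x,v),\qquad
\bar x_P=\int_Vx_P(v)\,\mu_P(\mathrm{d}v),
\end{equation}
where $\mu_P$ is the probability measure on $V$ with density proportional to
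$e^{-\eta\Psi_P}$. The minimizer $x_P(v)$ is unique, hence continuous in $v$, and
$\bar x_P$ belongs to $P$. Strong convexity gives
\begin{equation}\label{eq:growth}
R(x,v)\ge\Psi_P(v)+\tfrac12\norm{x-x_P(v)}^2\qquad\text{for all }x\in P .
\end{equation}
The strategy is shown in Figure~\ref{fig:algo}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Parameters}: a depth $r>0$ and a family of regularizers $R$ on $K\times V$.

\smallskip
\textbf{Initialization}: $\eta=36/r^2$ and $P_1=K$.

\smallskip
\textbf{In each round $t\ge1$, while $P_t\ne\emptyset$:}
\begin{enumerate}
\item Give each $v\in V$ the weight $\exp\bigl(-\eta\min_{x\in P_t}R(x,v)\bigr)$.
\item Propose the weighted average $x_t=\bar x_{P_t}$ of the minimizers
$x_{P_t}(v)$.
\item Receive $g_t$ and set $P_{t+1}=P_t\cap\{x:\ g_t\cdot(x-x_t)\le-r\}$.
\end{enumerate}
\end{minipage}}
\caption{The averaged projection strategy.}\label{fig:algo}
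\end{figure}

\begin{theorem}[The averaged projection strategy]\label{thm:generic}
Let $R$ be a family of regularizers and let $A,D\ge0$. Assume that for every
$x\in K$,
\begin{equation}\label{eq:prior}
\vol\{v\in V:\ R(x,v)\le D\}\ge e^{-A}\vol(V).
\end{equation}
Then the strategy of Figure~\ref{fig:algo} wins the cutting game of depth $r$
within $1+8A+288D/r^2$ rounds.
\end{theorem}

The cost $A$ of not knowing a good regularizer is added to the usual term $D/r^2$
and is not divided by $r^2$. This is due to the next lemma, by which every deep
cut is violated by a constant fraction of the minimizers. The law of $x_P(v)$ need
not be log-concave, so Gr\"unbaum's inequality does not apply to it directly.

\begin{lemma}[An inequality of Gr\"unbaum type]\label{lem:grunbaum}
In the setting of \eqref{eq:defs}, every $g$ with $\norm{g}_*\le1$ satisfies
\[
\mu_P\Bigl\{v:\ g\cdot\bigl(x_P(v)-\bar x_P\bigr)\ge-3/\sqrt\eta\Bigr\}\ge\frac18 .
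\]
\end{lemma}

\begin{proof}
Let $v\sim\mu_P$ and $y(v)=g\cdot(x_P(v)-\bar x_P)$. Let $\xi$ be independent of
$v$ with density $e^{-|u|}/2$, and put $Y=y(v)+\xi/\sqrt\eta$. Then $\E Y=0$, and
for some normalizing constant $b$ the density of $Y$ is
\[
\varphi(y)=b\int_V\exp\bigl(-\eta\Psi_P(v)-\sqrt\eta\,|y-y(v)|\bigr)\dd v .
\]

\emph{Step 1: $\varphi$ is close to a log-concave function.} For
$(v,y)\in V\times\R$, consider the Lipschitz envelope
\[
F(v,y)=\min_{x\in P}\Bigl\{\eta R(x,v)+\sqrt\eta\,\bigl|y-g\cdot(x-\bar x_P)\bigr|\Bigr\}.
\]
It is a partial minimum of a jointly convex function, so it is convex in $(v,y)$.
We claim that
\begin{equation}\label{eq:sandwich}
-\tfrac12\ \le\ F(v,y)-\eta\Psi_P(v)-\sqrt\eta\,|y-y(v)|\ \le\ 0 .
\end{equation}
The upper bound follows by taking $x=x_P(v)$. For the lower bound, let $x\in P$
and $u=\norm{x-x_P(v)}$. By \eqref{eq:growth} and $\norm g_*\le1$, the quantity
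being minimized is at least
$\eta\Psi_P(v)+\sqrt\eta\,|y-y(v)|+\eta u^2/2-\sqrt\eta\,u$, and
$\eta u^2/2-\sqrt\eta\,u\ge-1/2$.

By Pr\'ekopa's theorem (Appendix~\ref{app:tools}), the function
$\psi(y)=b\int_Ve^{-F(v,y)}\dd v$ is log-concave. By \eqref{eq:sandwich},
\begin{equation}\label{eq:comparison}
\varphi\le\psi\le\sqrt e\,\varphi .
\end{equation}

\emph{Step 2: a constant fraction of the mass lies to the right of $0$.} Let $Y'$
have density $\psi/\int\psi$, and let $S(u)=\Prob(Y'\ge u)$. Since $\psi>0$, the
number $\pi=S(0)$ lies in $(0,1)$. The function $S$ is log-concave, so a tangent to
$\ln S$ at $0$ gives $S(u)\le\pi e^{-\beta u}$ for all $u\in\R$. Here $\beta>0$,
because $S(u)\to1>\pi$ as $u\to-\infty$. The positive and negative parts of $Y'$
therefore satisfy
\[
\E Y'_+\le\frac\pi\beta,\qquad
\E Y'_-\ge\int_{-\ln(1/\pi)/\beta}^0\bigl(1-\pi e^{-\beta u}\bigr)\dd u
=\frac{\ln(1/\pi)-1+\pi}{\beta}.
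\]
On the other hand, $\E Y_-=\E Y_+$ and \eqref{eq:comparison} give
$\E Y'_-\le\sqrt e\,\E Y'_+\le2\,\E Y'_+$. Hence $\ln(1/\pi)\le1+\pi$, which forces
$\pi>1/4$ because $\ln4>5/4$. Using \eqref{eq:comparison} again, together with
$\int\psi\ge1$, we get $\Prob(Y\ge0)\ge\pi/\sqrt e$. Finally,
\[
\Prob\bigl(y(v)\ge-3/\sqrt\eta\bigr)\ge\Prob(Y\ge0)-\Prob(\xi>3)
\ge\frac1{4\sqrt e}-\frac{e^{-3}}2>\frac18 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Suppose that $P_{n+1}\ne\emptyset$. For $t\le n+1$, let
\[
Z_t=\frac1{\vol(V)}\int_Ve^{-\eta\Psi_{P_t}(v)}\dd v .
\]
We have $Z_1\le1$ because $R\ge0$. Applying \eqref{eq:prior} to a point of
$P_{n+1}$ gives $Z_{n+1}\ge e^{-A-\eta D}$.

Fix $t\le n$. Since $3/\sqrt\eta=r/2$, Lemma~\ref{lem:grunbaum} shows that
$g_t\cdot(x_{P_t}(v)-x_t)\ge-r/2$ on a set of $\mu_{P_t}$-measure at least $1/8$.
For $v$ in this set, every point of $P_{t+1}$ is at distance at least $r/2$ from
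$x_{P_t}(v)$. Then \eqref{eq:growth} gives
$\eta\Psi_{P_{t+1}}(v)\ge\eta\Psi_{P_t}(v)+9/2$. For all other $v$ we still have
$\Psi_{P_{t+1}}(v)\ge\Psi_{P_t}(v)$. Thus
\[
\frac{Z_{t+1}}{Z_t}\le1-\frac{1-e^{-9/2}}8\le e^{-1/8}.
\]
It follows that $n\le8(A+\eta D)=8A+288D/r^2$.
\end{proof}

\subsection{Application to $\ell^p$-balls}

\begin{proposition}[The cutting game on $\ell^p$-balls]\label{prop:game}
Let $1\le p\le2$, and let $K\subset B_p$ be nonempty, closed and convex. For every
integer $k\ge1$, the cutting game of depth $r_k=3\rho_k$ on $K$, with the norm
$\norm{\cdot}_p$, can be won within $720k$ rounds.
\end{proposition}

\begin{proof}
Let $\theta=2/p-1\in[0,1]$ and $\Sigma_n=\{v\in(0,\infty)^n:\sum_iv_i<1\}$. For
$z\in[0,\infty)^n$ and $v\in\Sigma_n$, put
\[
Q(z,v)=\sum_{i=1}^nz_i^2\,v_i^{-\theta}.
\]
We use three properties of $Q$.
\begin{enumerate}
\item[(i)] $Q$ is jointly convex and nondecreasing in each $z_i$. Indeed,
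$(z,w)\mapsto z^2/w$ is convex and nonincreasing in $w>0$, and $v\mapsto v^\theta$
is concave.
\item[(ii)] $Q(z,v)\ge\norm z_p^2$. Indeed, $\theta p/2=1-p/2$, so H\"older's
inequality gives
\[
\sum_iz_i^p=\sum_i\bigl(z_i^2v_i^{-\theta}\bigr)^{p/2}v_i^{1-p/2}\le Q(z,v)^{p/2}.
\]
\item[(iii)] For every $z$, we have $Q(z,v)\le2\norm z_p^2$ on a subset of
$\Sigma_n$ of relative volume $2^{-n}$. By homogeneity we may assume that
$\norm z_p=1$. Let $u_i=z_i^p$. The set $u/2+\Sigma_n/2$ is contained in
$\Sigma_n$, and on it $z_i^2v_i^{-\theta}\le2^\theta u_i\le2u_i$ for all $i$.
\end{enumerate}

\emph{Case 1: $k\le d$ and $\Lambda_k=k$.} The depth $r_k=3$ exceeds the diameter
of $K$, so any first move wins.

\emph{Case 2: $k\le d$ and $\Lambda_k<k$.} Partition the coordinates into $k$
blocks of size at most $b=\lceil d/k\rceil\le2d/k$, and write $x^{(i)}$ for the
restriction of $x$ to block $i$. Let
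\[
s=\min\{q,\ 2+\ln b\}\le3\Lambda_k,\qquad a=\frac s{s-1}\in[p,2].
\]
Every vector $u$ with at most $b$ coordinates satisfies
$\norm u_a\le\norm u_p\le b^{1/s-1/q}\norm u_a\le e\norm u_a$. Take $V=\Sigma_k$ and
\[
R(x,v)=\frac{e^2s}2\sum_{i=1}^k\norm{x^{(i)}}_a^2\;v_i^{-\theta}.
\]
This function is jointly convex by (i). The function $\frac12\norm{\cdot}_a^2$ is
$(a-1)$-strongly convex with respect to $\norm{\cdot}_a$
(Appendix~\ref{app:tools}), and $a-1\ge1/s$. Moreover, by (ii), every $u\in\R^d$
satisfies
\[
e^2\sum_i\norm{u^{(i)}}_a^2\,v_i^{-\theta}
\ge\sum_i\norm{u^{(i)}}_p^2\,v_i^{-\theta}\ge\norm u_p^2 .
\]
Summing the strong convexity inequalities over the blocks thus shows that
$R(\cdot,v)$ is $1$-strongly convex with respect to $\norm{\cdot}_p$. By (iii),
applied to $z_i=\norm{x^{(i)}}_a\le\norm{x^{(i)}}_p$, condition \eqref{eq:prior}
holds with $A=k\ln2$ and $D=e^2s$. Since $D/r_k^2\le e^2k/3$,
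Theorem~\ref{thm:generic} gives at most $1+(8\ln2+96e^2)k\le720k$ rounds.

\emph{Case 3: $k>d$.} Let $\tau=e^{1-k/d}<1$. We add a center to the parameters:
\[
V=\Sigma_d\times\operatorname{int}B_p,\qquad
R\bigl(x,(v,w)\bigr)=\frac12\sum_{i=1}^d(x_i-w_i)^2\,v_i^{-\theta}.
\]
This is a family of regularizers by (i) and (ii). Fix $x\in K$. The set
$(1-\tau)x+\tau\operatorname{int}B_p$ has relative volume $\tau^d$ in
$\operatorname{int}B_p$, and each of its points $w$ satisfies
$\norm{x-w}_p\le2\tau$. By (iii) and Fubini's theorem, \eqref{eq:prior} holds with
$D=4\tau^2$ and $A=d\ln(2/\tau)\le k$. Since $D/r_k^2=4d/9$,
Theorem~\ref{thm:generic} gives at most $1+8k+128d\le720k$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\nu=0$]
By \eqref{eq:game-to-error} and Proposition~\ref{prop:game}, we have
$\cE_0(720k)\le3\rho_k$ for all $k\ge1$. For $T<720$, the trivial bound
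$\cE_0(T)\le2$ suffices. Otherwise let $k=\lfloor T/720\rfloor$. If $T\le d$, then
$\rho_k\le C\rho_T$ by \eqref{eq:doubling}. If $T>d$ and $k\le d$, then $T/d\le C$
and we use $\cE_0(T)\le\cE_0(d)$. If $k>d$, then
$\rho_k\le e\,d^{-1/2}e^{-cT/d}$.
\end{proof}

\subsection{Application to boosting}

Consider $m$ examples $(\omega_i,y_i)$ with $y_i\in\{-1,1\}$. Given a distribution
$x$ on the examples, a $\gamma$-weak learner returns a hypothesis $h$ with values
in $[-1,1]$ such that $\sum_ix_i\,y_ih(\omega_i)\ge\gamma$.

\begin{corollary}[Margin maximization]\label{cor:boosting}
For every $1\le T\le m$, at most $T$ calls to a $\gamma$-weak learner suffice to
find a convex combination $H$ of the returned hypotheses such that
\[
\min_{1\le i\le m}y_iH(\omega_i)\ge\gamma-C\sqrt{\frac{\ln(em/T)}T}.
\]
\end{corollary}

The methods of \cite{RW,WLR} have this guarantee with $\ln m$ in place of
$\ln(em/T)$. SparsiBoost \cite{GLM} reaches the margin of
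Corollary~\ref{cor:boosting} with $T$ hypotheses in its final vote, but it makes of
the order of $T\ln m/\ln(em/T)$ calls and then discards hypotheses. The corollary
shows that these additional calls are unnecessary.

\begin{proof}
For $T<720$ the claim is trivial if $C$ is large. Otherwise play the game of
Proposition~\ref{prop:game} on the simplex of $\R^m$, with $p=1$ and
$k=\lfloor T/720\rfloor$. Answer $x_t$ with $g_t=(y_ih_t(\omega_i))_{i\le m}$, where
$h_t$ is the hypothesis returned for $x_t$. When the game ends, every $x$ in the
simplex satisfies $g_t\cdot x>g_t\cdot x_t-r_k\ge\gamma-r_k$ for some $t$. By the
minimax theorem, some convex combination of the $g_t$ has all its coordinates at
least $\gamma-r_k$. Finally, $r_k\le C\rho_T$ by \eqref{eq:doubling}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to smooth functions}\label{sec:smooth}
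%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now let $0<\nu\le1$. The two reductions of this section hold for an arbitrary
norm and an arbitrary compact convex set $K$.

\subsection{Acceleration of a cutting strategy}\label{sec:accel}

If $f\in\cF_\nu$ and $h(w)=f(y)+\nabla f(y)\cdot(w-y)$ is its linearization at
$y$, then
\begin{equation}\label{eq:holder}
h(w)\le f(w)\le h(w)+\norm{w-y}^{1+\nu}\qquad\text{for all }w .
\end{equation}
If a nonempty convex set $S$ does not meet the closed ball of radius $r$ around
$x$, then the separation theorem provides $g$ with $\norm g_*=1$ and
$g\cdot(w-x)\le-r$ for all $w\in S$. We call such an answer to the proposal $x$ a
\emph{cut that keeps $S$}.

\begin{lemma}[From cuts to smooth minimization]\label{lem:accel}
Assume that the cutting game of depth $r$ on $K$ can be won within $N$ rounds, and
let $f\in\cF_\nu$.
\begin{enumerate}
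\item[(a)] Let $\eps>0$ and $\alpha\in(0,1]$ satisfy
$\alpha^\nu r^{1+\nu}\le\eps/2$. From a point of $K$ with error at most $\Delta$,
a point with error at most $\eps$ can be found with
$2N+2\lceil2\Delta/(\alpha\eps)\rceil$ calls.
\item[(b)] A point with error at most $r^{1+\nu}$ can be found with $2N$ calls.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a minimizer $x^*$ of $f$ on $K$.

(a) Let $z$ be the given point, and repeat the following iteration
$N+\lceil2\Delta/(\alpha\eps)\rceil$ times. Let $x$ be the current proposal of the
winning strategy. Call the oracle at $z$ and at $y=(1-\alpha)z+\alpha x$. Let $h$
be the linearization at $y$, and let
\[
S=\{w\in K:\ h(w)\le f(z)-\eps\}.
\]
If $S$ is empty, stop. If $S$ contains a point $x'$ with $\norm{x'-x}\le r$,
replace $z$ by $z'=(1-\alpha)z+\alpha x'$ and leave the game unchanged. Otherwise,
answer $x$ with a cut that keeps $S$, and stop if this ends the game. The output
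is the last value of $z$.

Each time $z$ is replaced, \eqref{eq:holder} gives
\[
f(z')\le(1-\alpha)h(z)+\alpha h(x')+(\alpha r)^{1+\nu}\le f(z)-\alpha\eps/2 .
\]
Suppose that the output has error larger than $\eps$. Then so do all earlier
values of $z$, and hence $x^*\in S$ in every iteration. The procedure therefore
does not stop early, and it makes fewer than $N$ cuts because $x^*$ survives all
of them. It also replaces $z$ fewer than $2\Delta/(\alpha\eps)$ times. This
contradicts the number of iterations.

(b) For each proposal $x$, let $h$ be the linearization at $x$, and let $x'$
minimize $h$ over the points of $K$ within distance $r$ of $x$. Call the oracle at
$x'$ as well. The convex set $S=\{w\in K:h(w)<h(x')\}$ does not meet the closed
ball of radius $r$ around $x$. Stop if $S$ is empty, and otherwise answer with a
cut that keeps $S$. Within $N$ rounds there must be one in which $x^*\notin S$.
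In that round,
\[
f(x')\le h(x')+r^{1+\nu}\le h(x^*)+r^{1+\nu}\le f^*+r^{1+\nu}.
\]
It remains to output the best of the points $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\nu>0$]
For $k\le d$, let $\eps_k=2r_k^{1+\nu}/k^\nu$, where $r_k=3\rho_k$.

\emph{Step 1: for $k\le d$, error $\eps_k$ is reached with $Ck$ calls.} We argue by
induction on $k$. For $k=1$, linearize $f$ at any point of $K$ and minimize the
linearization over $K$. By \eqref{eq:holder}, the error is at most
$2^{1+\nu}\le\eps_1$. For $k\ge2$, let $k'=\lceil k/2\rceil\le2k/3$. By
\eqref{eq:doubling}, we have $\eps_{k'}\le8\eps_k$. Apply Lemma~\ref{lem:accel}(a)
with
\[
r=r_k,\qquad N=720k,\qquad\alpha=1/k,\qquad\Delta=\eps_{k'},\qquad\eps=\eps_k .
\]
This takes at most $1472k$ further calls, and $Ck'+1472k\le Ck$ once $C\ge4416$.

\emph{Step 2: for $k>d$, error $\sqrt\tau\,\eps_d$ is reached with $Ck$ calls,
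where $\tau=e^{1-k/d}$.} Recall that $r_k=\tau r_d$. If $\tau\ge d^{-2}$, first
reach error $\Delta=\eps_d$ by Step~1. Then apply Lemma~\ref{lem:accel}(a) with
$r=r_k$, $\alpha=1/(d\sqrt\tau)\le1$ and $\eps=\sqrt\tau\,\eps_d$. This is allowed
because $\alpha^\nu r_k^{1+\nu}=\tau^{1+\nu/2}\eps_d/2\le\eps/2$, and we have
$2\Delta/(\alpha\eps)=2d$. If $\tau<d^{-2}$, then Lemma~\ref{lem:accel}(b) gives
error at most
\[
r_k^{1+\nu}\le\tau\,r_d^{1+\nu}\le\sqrt\tau\,r_d^{1+\nu}/d\le\sqrt\tau\,\eps_d .
\]

We conclude as for $\nu=0$, with $k=\lfloor T/C\rfloor$. When $T<C$, the single
call of Step~1 suffices.
\end{proof}

\subsection{Online smoothing}

The converse reduction turns any method for smooth functions into a method for
Lipschitz functions.

\begin{theorem}[Lower bounds transfer in every norm]\label{thm:smoothing}
For every norm, every compact convex set $K$, every $T\ge1$ and every $0<\nu\le1$,
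\[
\cE_\nu(T)\ge\frac{\cE_0(T)^{1+\nu}}{32\,T^\nu}.
\]
\end{theorem}

The proof nests copies of an asymmetric smooth maximum. This maximum equals its
first argument exactly when that argument is the larger one, so pieces that are
revealed later do not affect earlier answers. When the second argument is the
larger one, the curvature is bounded by a multiple of the weight left on the
first. For this reason the curvature does not accumulate along the nesting.

\begin{proof}
\emph{Step 1: a smooth maximum.} Let $\phi(u)=0$ for $u\le0$, and
$\phi(u)=u-2+(2+u)e^{-u}$ for $u\ge0$. For $u\ge0$ we have
$\phi'(u)=1-(1+u)e^{-u}$ and $\phi''(u)=ue^{-u}$. Thus $\phi$ is of class $C^2$ on
$\R$, and
\[
0\le\phi'\le1,\qquad0\le\phi''\le1-\phi',\qquad(u-2)_+\le\phi(u)\le u_+ .
\]
Fix $\delta>0$ and let $M(a,b)=a+\delta\,\phi\bigl((b-a)/\delta\bigr)$. The
function $M$ is convex and nondecreasing in each argument, and
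$\max\{a,b\}-2\delta\le M(a,b)\le\max\{a,b\}$. If $b\le a$, then $M(a,b)=a$ and
$\nabla M(a,b)=(1,0)$.

\emph{Step 2: nesting.} Let $\ell_1,\dots,\ell_n$ be affine functions whose slopes
have dual norm at most $1$. Define
\[
G_n=\ell_n,\qquad G_t=M(\ell_t,G_{t+1})\quad(t<n),\qquad F_n=G_1 .
\]
Each $G_t$ is convex and of class $C^2$, and
\begin{equation}\label{eq:approx}
\max_{t\le s\le n}\ell_s-2(n-t)\delta\ \le\ G_t\ \le\ \max_{t\le s\le n}\ell_s .
\end{equation}
Differentiate along a direction of norm $1$. With $u=(G_{t+1}-\ell_t)/\delta$,
\[
G_t'=\bigl(1-\phi'(u)\bigr)\ell_t'+\phi'(u)\,G_{t+1}',\qquad
G_t''=\phi'(u)\,G_{t+1}''+\phi''(u)\,\frac{(G_{t+1}'-\ell_t')^2}\delta .
\]
Backward induction gives $|G_t'|\le1$. Since $\phi''\le1-\phi'$, it then gives
$G_t''\le4/\delta$. The Hessian of $F_n$ is positive semidefinite, so by the
Cauchy--Schwarz inequality the bound $4/\delta$ on its quadratic form also bounds
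its norm as an operator from $\norm{\cdot}$ to $\norm{\cdot}_*$. Hence
\[
\norm{\nabla F_n(x)-\nabla F_n(y)}_*
\le\min\Bigl\{2,\ \frac{4\norm{x-y}}\delta\Bigr\}
\le\frac{4\norm{x-y}^\nu}{\delta^\nu}.
\]
Thus $(\delta^\nu/4)F_n\in\cF_\nu$, whatever the value of $n$.

\emph{Step 3: simulation.} Consider a method with $T$ calls and error at most
$\eps$ on $\cF_\nu$, and let $f\in\cF_0$. When the method makes its $t$-th call, at
$x_t$, we call the oracle of $f$ at $x_t$ and obtain an affine function
$\ell_t\le f$ with $\ell_t(x_t)=f(x_t)$. We answer with the value and gradient of
$(\delta^\nu/4)F_t$ at $x_t$, which depend only on $\ell_1,\dots,\ell_t$. We return
the method's output $x_{T+1}\in K$.

For the analysis, let $\ell_{T+1}$ be a linearization of $f$ at $x_{T+1}$, and
define the functions $G_t$ with $n=T+1$. For $t\le T$, \eqref{eq:approx} gives
$G_{t+1}(x_t)\le f(x_t)=\ell_t(x_t)$. By Step~1, $G_t$ and $\ell_t$ have the same
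value and gradient at $x_t$. By the chain rule, so do $F_{T+1}$ and $F_t$. All our
answers are therefore those of the single function
$(\delta^\nu/4)F_{T+1}\in\cF_\nu$. Using \eqref{eq:approx} twice,
\[
f(x_{T+1})\le F_{T+1}(x_{T+1})+2T\delta
\le\min_KF_{T+1}+\frac{4\eps}{\delta^\nu}+2T\delta
\le f^*+\frac{4\eps}{\delta^\nu}+2T\delta .
\]
This proves that $\cE_0(T)\le4\delta^{-\nu}\cE_\nu(T)+2T\delta$. We may assume that
$\cE_0(T)>0$, and the choice $\delta=\cE_0(T)/(4T)$ gives the theorem.
\end{proof}

The theorem is also useful outside the range $1\le p\le2$. On the cube, the
Frank--Wolfe method \cite{FW} has error $O(1/T)$ for $\nu=1$, and \cite{GN} showed
this to be optimal up to a logarithmic factor. That factor can now be removed.

\begin{corollary}[Optimality of the Frank--Wolfe rate]
For $K=[-1,1]^d$, the norm $\norm{\cdot}_\infty$ and $T\le d$, we have
$\cE_1(T)\ge c/T$.
\end{corollary}

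\begin{proof}
Lemma~\ref{lem:resisting} in Appendix~\ref{app:lemmas}, applied to the identity
matrix, gives $\cE_0(T)\ge1/96$. Now apply Theorem~\ref{thm:smoothing}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Randomization and computation}\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{thm:lower}, like \eqref{eq:known}, concerns deterministic methods. For
Lipschitz functions and $T$ below a constant fraction of $d$, randomization does
not help.

\begin{remark}\label{rem:random}
If $\nu=0$ and $4(T+1)\le d$, then the bound of Theorem~\ref{thm:lower} also holds
for the expected error of randomized methods. The proof is in
Appendix~\ref{app:proofs}.
\end{remark}

We do not prove the analogous statement for $\nu>0$. The function built in
Theorem~\ref{thm:smoothing} depends on the queries, so that argument does not cover
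randomized methods.

Our results count oracle calls and do not bound running time. We only note that
the strategy tolerates approximation. If the proposal is within distance $r$ of
$\bar x_{P_t}$, then a cut of depth $2r$ at the proposal is a cut of depth at least
$r$ at $\bar x_{P_t}$. The measure $\mu_{P_t}$ is log-concave, and evaluating its
unnormalized density is a convex program. The average in Figure~\ref{fig:algo} can
therefore be approached by log-concave sampling \cite{LV}. It would be interesting
to attain the optimal rate at a cost per round close to that of mirror descent.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}\label{app:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n=\min\{T,d\}$. Lemma~\ref{lem:cube} below provides a matrix whose rows have
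$\ell^q$-norm at most $1$ and which maps $B_p$ onto a set containing
$c\rho_n[-1,1]^n$. Lemma~\ref{lem:resisting} then gives
\[
\cE_0(T)\ge c\,\rho_n\,16^{-T/n}.
\]
This is $c\rho_T/16$ if $T\le d$, and $c\,d^{-1/2}16^{-T/d}$ if $T>d$. The theorem
follows for $\nu=0$.

For $\nu>0$, insert these bounds into Theorem~\ref{thm:smoothing}. If $T\le d$, we
obtain $c\rho_T^{1+\nu}/T^\nu$, which is the stated bound. If $T>d$, we use in
addition $T^\nu\le d^\nu e^{T/d}$. \qed

\subsection{Proof of Remark~\ref{rem:random}}

We use the sign-guessing argument of \cite{BGP}. Let $n=4(T+1)$, and take $H$ and
$\gamma\ge c\rho_n$ from Lemma~\ref{lem:cube}. Draw $\sigma$ uniformly from
$\{-1,1\}^n$, and let $f(x)=\norm{Hx+\gamma\sigma}_\infty$. Then $f\in\cF_0$ and
$f^*=0$. At a point $x$, order the indices by decreasing $|(Hx)_i|$, with ties
broken by index. The oracle returns a subgradient of the first term
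$|(Hx)_i+\gamma\sigma_i|$ that attains the maximum.

Condition on the internal randomness of the method. At each of the $T$ queries, and
at the output, reveal the hidden signs in the above order until a newly revealed
$\sigma_i$ agrees with the sign of $(Hx)_i$, where $0$ counts as positive. If such
an index is found, then $f(x)\ge|(Hx)_i|+\gamma\ge\gamma$. The terms that are still
hidden are no larger and come later in the order, so the oracle's answer is
determined by the revealed signs.

Each newly revealed sign therefore agrees with probability $1/2$, conditionally on
the past. A sum of $T+1$ geometric variables of parameter $1/2$ has mean $n/2$. By
Markov's inequality, with probability at least $1/2$ all $T+1$ searches succeed
before the signs run out. The expected error is thus at least $\gamma/2$, which is
at least $c\rho_T$ by \eqref{eq:doubling}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
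\section{Lemmas}\label{app:lemmas}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The first lemma is a version of the resisting oracle of \cite{NY}. We include a
proof because we need to allow queries outside the cube.

\begin{lemma}[Resisting oracle]\label{lem:resisting}
Consider any norm and any compact convex set $K\subset\R^d$. Let
$H\in\R^{n\times d}$ have rows of dual norm at most $1$, and assume that
$HK\supset\gamma[-1,1]^n$ for some $\gamma>0$. Then
$\cE_0(T)\ge(\gamma/6)\,16^{-\lfloor T/n\rfloor}$ for all $T\ge1$.
\end{lemma}

\begin{proof}
Let $J=\lfloor T/n\rfloor+1$ and $a_j=4^{-j}/2$. For sign vectors
$\sigma^0,\dots,\sigma^{J-1}\in\{-1,1\}^n$, to be chosen below, put $w^0=0$,
$w^{j+1}=w^j-a_j\sigma^j$, and
\[
F(y)=\max_{0\le j<J}4^{-j}\Bigl(\norm{y-w^{j+1}}_\infty-\tfrac23a_j\Bigr),
\qquad f(x)=\gamma F(Hx/\gamma).
\]
Then $f\in\cF_0$. We have $\norm{w^l-w^{j+1}}_\infty\le a_j/3$ for all $l>j$, and
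$w^J\in[-1,1]^n$. Hence $f^*\le\gamma F(w^J)\le0$. The function $F$ is a maximum of
affine pieces, two for each pair $(j,i)$. These two pieces are known once
$\sigma^0,\dots,\sigma^{j-1}$ and $\sigma^j_i$ have been fixed.

Treat the output of the method as a last query. Divide the $T+1\le nJ$ queries
into consecutive stages $j=0,1,\dots$ of $n$ queries each, the last stage possibly
being shorter. For a query $x$ in stage $j$, let $y=Hx/\gamma$. Among the indices
whose sign is not yet fixed in this stage, choose $i$ maximizing $|y_i-w^j_i|$, and
let $\sigma^j_i$ be the sign of $y_i-w^j_i$ (either sign if this is zero). Signs
that are never fixed in this way are set to $+1$ at the end.

With this choice, $|y_i-w^{j+1}_i|=|y_i-w^j_i|+a_j$, and no index whose sign is
still free can give a larger value. So $u=\norm{y-w^{j+1}}_\infty$ is at least
$a_j$ and is attained at an index whose sign is fixed. Every term of $F(y)$ from a
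later stage is at most
\[
4^{-j-1}(u+a_j/3)\le4^{-j}u/3\le4^{-j}\bigl(u-\tfrac23a_j\bigr).
\]
Consequently $F(y)$ is attained by a known piece, whatever the later signs are. Let
the oracle use the first maximizing piece, in the order in which the pieces become
known. Its answers then do not depend on the later signs, so the construction is
consistent. Finally, every query in stage $j$, including the output, satisfies
$F(y)\ge4^{-j}a_j/3\ge16^{-(J-1)}/6$.
\end{proof}

For $p=1$, the next lemma is a known property of random polytopes \cite{LPRT}. The
proof for general $p$ follows the small-ball method of \cite{GKKMR}, together with
the blocking argument of \cite{MS}.

\begin{lemma}[A large cube in an image of $B_p$]\label{lem:cube}
For $1\le p\le2$ and $1\le n\le d$, there is a matrix $H\in\R^{n\times d}$ with rows
of $\ell^q$-norm at most $1$ such that $HB_p\supset\gamma[-1,1]^n$ with
$\gamma\ge c\rho_n$.
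\end{lemma}

\begin{proof}
By comparing support functions, it suffices to show that
$\norm{H^\top z}_q\ge\gamma$ whenever $\norm z_1=1$. Let $L\ge10$ be a large
absolute constant.

\emph{Case 1: $\Lambda_n<L$.} Let $O$ be an orthogonal $n\times n$ matrix with
entries of absolute value at most $\sqrt{2/n}$, such as the discrete cosine
transform. Let $H$ be $2^{-1/2}n^{1/2-1/q}O$, padded with zero columns. Its rows
have $\ell^q$-norm at most $1$, and
\[
\norm{H^\top z}_q\ge n^{1/q-1/2}\norm{H^\top z}_2=\frac{\norm z_2}{\sqrt2}
\ge\frac1{\sqrt{2n}}\ge\frac{\rho_n}{\sqrt{2L}} .
\]

\emph{Case 2: $\Lambda_n\ge L$.} Let $m=\lfloor\Lambda_n/10\rfloor$, so that
$\Lambda_n/20\le m\le\min\{n,q\}$. Partition $\{1,\dots,n\}$ into $m$ groups of size
at most $2n/m$, and let $\xi$ be uniform on $\{-1,1\}^n$. For each group $I$ we
have $\E(\xi_I\cdot z_I)^4\le3\norm{z_I}_2^4$. The Paley--Zygmund inequality and
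symmetry then give
\[
\Prob\bigl(\xi_I\cdot z_I\ge\norm{z_I}_2/2\bigr)\ge3/32>1/11 .
\]
The groups are independent and $\sum_I\norm{z_I}_2\ge\sqrt{m/(2n)}$. Therefore
\[
\Prob\Bigl(\xi\cdot z\ge\sqrt{m/(8n)}\Bigr)\ge11^{-m}\ge e^{-\Lambda_n/4}.
\]
By uniform convergence over halfspaces (Appendix~\ref{app:tools}), there are
$\xi^1,\dots,\xi^d\in\{-1,1\}^n$ whose empirical measure differs from the law of
$\xi$ by at most $C\sqrt{n/d}\le Ce^{(1-\Lambda_n)/2}$ on every halfspace. If $L$ is
large enough, this is at most $11^{-m}/2$. So for every $z$ with $\norm z_1=1$, a
fraction at least $11^{-m}/2$ of the $\xi^j$ satisfy $\xi^j\cdot z\ge\sqrt{m/(8n)}$.
Let $H$ have columns $d^{-1/q}\xi^j$. Its rows have $\ell^q$-norm $1$, and since
$m\le q$,
\[
\norm{H^\top z}_q\ge\bigl(11^{-m}/2\bigr)^{1/q}\sqrt{\frac m{8n}}
\ge\frac1{22}\sqrt{\frac m{8n}}\ge c\rho_n .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
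\section{Additional tools}\label{app:tools}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the following published results.

\paragraph{Marginals of log-concave functions \cite{Prekopa}.}
If $G:\R^k\times\R\to[0,\infty)$ is log-concave, then so is
$y\mapsto\int G(v,y)\dd v$, provided that these integrals are finite. In
particular, the survival function of a log-concave density on $\R$ is log-concave.

\paragraph{Strong convexity of squared norms \cite{BCL}.}
For $1<a\le2$, the function $\Phi=\frac12\norm{\cdot}_a^2$ is $(a-1)$-strongly
convex with respect to $\norm{\cdot}_a$. That is, for all $x,y$ and $t\in[0,1]$,
\[
\Phi\bigl(tx+(1-t)y\bigr)\le t\,\Phi(x)+(1-t)\,\Phi(y)
-\frac{a-1}2\,t(1-t)\norm{x-y}_a^2 .
\]

\paragraph{Uniform convergence over halfspaces \cite[Section~8.3]{Vershynin}.}
Let $P$ be a probability measure on $\R^n$, and let $\hat P$ be the empirical
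measure of $d$ independent samples from $P$. Halfspaces of $\R^n$ have VC dimension
$n+1$, and hence
\[
\E\sup_{B\text{ halfspace}}\bigl|\hat P(B)-P(B)\bigr|\le C\sqrt{n/d}.
\]

\end{document}
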